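\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Filtered Markovian Projection: A Proof Without Filtering Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some species of a stochastic reaction network are observed exactly, one often wants the conditional distribution of only a few of the hidden species. The Filtered Markovian Projection theorem of Ben Hammouda, Chupin, M\"unker and Tempone states that the other hidden species can be discarded, provided that each propensity is replaced by a conditional expectation. Its proof rests on the filtering equations of the full and projected networks, and on uniqueness for an infinite system of differential equations with unbounded, time-dependent coefficients. We give a short, self-contained proof that needs none of these. We stop the network at its next observable reaction and follow a single transition probability of the projected network along the paths of the full one. Because a probability is bounded, the only assumption needed is that the expected number of reactions is finite, which is weaker than the original second-moment condition.
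\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the Filtered Markovian Projection (FMP) theorem for Stochastic Reaction Networks (SRNs) \cite[Theorem~3.1]{FMP}. Given a partially observed network and an observed trajectory, the theorem produces a smaller network with the same filter for the species of interest.

Markovian Projection (MP) replaces a process by a Markov process with the same distribution at each fixed time. It was developed for It\^o processes in \cite{Gyongy} and for SRNs in \cite{MP}. The authors of \cite{FMP} extended it to filtering, and theirs is the only proof of the extension known to us. They sum the filtering equations of \cite{FFSP,RY} over the discarded species, recognize the filtering equations of the projected network, and conclude that the solutions agree.

The summation is short, but the argument has three substantial inputs: the filtering equations for the full network, the same equations for time-dependent propensities, and uniqueness for the projected system. The last two are used in \cite{FMP} without separate proof, although the moment condition is imposed only on the full network. Uniqueness is a real issue, as Section~\ref{sec:example} shows. For controlled jump processes, the analogous forward argument in \cite{FMS} yields an inequality, and equality once the projected process is known not to explode.

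Our proof removes all three inputs. Restarted at an observed jump, the filter conditions only on the absence of a further observable reaction. This event has positive probability, so it can be handled by stopping the network. The contributions are:
\begin{enumerate}
\item A complete proof of the FMP theorem (Theorem~\ref{th:FMP}) from Bayes' rule and the two basic properties of an SRN recalled in Section~\ref{sec:SRN}.
\item A weaker hypothesis at no extra cost: a time-integrated first moment of the propensities replaces a uniform second moment. Non-explosion of the projected network along the observed trajectory follows as a by-product.
\end{enumerate}

The individual tools are not new. Evaluating a backward solution for the projected process along the original process, and then using the tower property, is the weak-error argument for unconditional MP \cite{BHT,MP}. Stopping was used in \cite{CL} to obtain an MP for diffusions conditioned on survival. The product form of the filter in Section~\ref{sec:filter} is classical for partially observed Markov chains \cite{Rudemo}. What we add is that these tools suffice for the FMP theorem with unbounded propensities. No theorem from these works is assumed.

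The rest of the introduction fixes the setting. Section~\ref{sec:FMP} states the theorem and compares the two proofs, and Section~\ref{sec:example} shows that the hypothesis cannot be dropped. The appendices contain the proofs.

\subsection{Stochastic Reaction Networks}
\label{sec:SRN}

An SRN with stoichiometric vectors $\nu_1,\dots,\nu_J$, propensities $a_j\colon\mathbb{Z}^d\to[0,\infty)$ and initial distribution $\mu$ is defined by
\[
Z(t)=Z(0)+\sum_{j=1}^J N_j(t)\,\nu_j,\qquad N_j(t)=R_j\Big(\int_0^t a_j(Z(s))\dd s\Big).
\]
Here the unit-rate Poisson processes $R_j$ and $Z(0)\sim\mu$ are independent. We extend $a_j$ and $\mu$ by zero outside the state space and put $a_0=\sum_{j=1}^J a_j$. The projected network will have finite Borel propensities $a_j(z,s)$ that also depend on time. In either case the process is constructed one reaction at a time. If reactions accumulate or the integrated propensity diverges, the process is \emph{killed}: from then on it occupies no state and has zero propensities.

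We use two textbook facts \cite{AK,Bremaud}. First, from state $z$ at time $r$, the next reaction has index $j$ and time $s$ with density $a_j(z,s)\exp(-\int_r^s a_0(z,v)\dd v)$, where $e^{-\infty}=0$. Consequently, given its starting state, a path $z(\cdot)$ on $[r,t]$ with reactions $j_1,\dots,j_m$ at times $s_1<\dots<s_m$ has density
\begin{equation}\label{eq:path}
\prod_{i=1}^m a_{j_i}\big(z(s_i^-),s_i\big)\,\exp\Big(-\int_r^t a_0(z(s),s)\dd s\Big).
\end{equation}
Second, $N_j$ has intensity $a_j(Z)$. That is, for any initial state and any predictable $G\ge0$,
\begin{equation}\label{eq:comp}
\E\int G(s)\dd N_j(s)=\E\int G(s)\,a_j(Z(s))\dd s .
\end{equation}
By linearity, this extends to signed $G$ when both sides are finite for $|G|$.

Our only assumption on the full network is
\begin{equation}\label{eq:A}
\E_\mu\int_0^T a_0(Z(s))\dd s<\infty. \tag{A}
\end{equation}
By \eqref{eq:comp}, the expected number of reactions is then finite, so $Z$ is not killed on $[0,T]$. In \cite{FMP}, ``non-explosive'' means $\sup_{s\le T}\sum_j\E_\mu[a_j^2(Z(s))]<\infty$. This implies \eqref{eq:A}, since $a_j\le 1+a_j^2$.

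\subsection{Filtering Problem}
\label{sec:filter}

Write $Z=(X,Y)$ and $\nu_j=(\nu_{x,j},\nu_{y,j})$, with $X$ hidden and $Y$ observed. The reactions in $\cU=\{j:\nu_{y,j}=0\}$ are unobservable, and the others are observable. Fix a piecewise constant, right-continuous trajectory $y$ with jump times $0<t_1<\dots<t_n\le T$. Put $t_0=0$, $t_{n+1}=T$, $y_k=y(t_k)$ and $\cO_k=\{j:\nu_{y,j}=y_k-y_{k-1}\}$.

Let $Q_k(\hat x,s;x,t)$ be the probability that the network, started from $(\hat x,y_k)$ at time $s$, fires no observable reaction in $(s,t]$ and has $X(t)=x$. Starting from $\rho_0(x,0)=\mu(x,y_0)$, define
\begin{align}
\rho_k(x,t)&=\sum_{\hat x}\rho_k(\hat x,t_k)\,Q_k(\hat x,t_k;x,t),\qquad t_k\le t\le t_{k+1},\label{eq:between}\\
\rho_{k+1}(x,t_{k+1})&=\sum_{j\in\cO_{k+1}}a_j(x-\nu_{x,j},y_k,t_{k+1})\,\rho_k(x-\nu_{x,j},t_{k+1}).\label{eq:jump}
\end{align}
For the full network, we call $y$ \emph{regular} if, for $k=0,\dots,n$,
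\begin{equation}\label{eq:regular}
m_k:=\sum_x\rho_k(x,t_k)\in(0,\infty),\qquad
F_k:=\int_{t_k}^{t_{k+1}}\sum_x a_0(x,y_k)\,\rho_k(x,s)\dd s<\infty .
\end{equation}
Since its kernel $Q_k$ has a positive diagonal and row sums at most one, the first condition gives
\begin{equation}\label{eq:mass}
0<\sum_x\rho_k(x,t)\le m_k<\infty,\qquad t_k\le t\le t_{k+1}.
\end{equation}

\begin{lemma}[Bayes' rule]\label{lem:bayes}
\leavevmode
\begin{enumerate}
\item[(a)] For any network, $\rho_k(x,t)$ is the joint density of $X(t)$ and $(Y(s))_{s\le t}$ on the trajectories with $k$ jumps. The reference measure is Lebesgue measure for the jump times and counting measure for the states.
\item[(b)] Under \eqref{eq:A}, the observed trajectory of the full network is almost surely regular.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:bayes}.
\end{proof}

Thus, if $y$ has $k$ jumps in $(0,t]$, the filter is
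\begin{equation}\label{eq:filter}
\pi_y(x,t)=\mathbb{P}_\mu\{X(t)=x\mid Y(s)=y(s),\ s\le t\}=\frac{\rho_k(x,t)}{\sum_{\hat x}\rho_k(\hat x,t)} .
\end{equation}
A single trajectory usually has probability zero, so a statement about a given $y$ refers to a particular version of the conditional distribution. We use \eqref{eq:filter} for both the full and the projected network. This is the version computed in \cite{FMP,RY}: up to a constant factor, $\rho_k(x,t)$ is the expected weight that their particle filter places at $x$.

\subsection{Marginal Filtering Problem}
\label{sec:marginal}

Split $X=(X',X'')$, where $X'$ contains the species of interest, and let $Z'=(X',Y)$. Write $\nu_{x',j}$ for the $X'$-part of $\nu_j$, and $\nu_j'=(\nu_{x',j},\nu_{y,j})$. For a regular $y$, set
\[
\rho_k'(x',t)=\sum_{x''}\rho_k(x',x'',t),\qquad
\phi_{j,k}(x',t)=\sum_{x''}a_j(x',x'',y_k)\,\rho_k(x',x'',t).
\]
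The projected propensities of \cite{FMP} are
\begin{equation}\label{eq:atilde}
\tilde a_j(z',t)=\E_\mu\big[a_j(Z(t))\mid Z'(t)=z',\ Y(s)=y(s),\ s\le t\big].
\end{equation}
By \eqref{eq:filter}, this means $\tilde a_j(x',y_k,t)=\phi_{j,k}(x',t)/\rho_k'(x',t)$ for $t_k\le t<t_{k+1}$. We use the same formula at $t=t_{k+1}$. Thus, as in \cite{FMP}, the propensity of an observed jump is averaged over the distribution just before that jump.

Where the ratio is undefined or infinite, and at all remaining arguments, $\tilde a_j$ may take arbitrary finite nonnegative Borel values. In particular, it may be extended independently of the observed coordinate. For every such choice,
\begin{equation}\label{eq:key}
\tilde a_j(x',y_k,t)\,\rho_k'(x',t)=\phi_{j,k}(x',t)\qquad\text{whenever }\phi_{j,k}(x',t)<\infty .
\end{equation}
This is the only property of $\tilde a_j$ that we use.

\section{The Filtered Markovian Projection Theorem}
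\label{sec:FMP}

We now state the theorem of \cite{FMP} under the weaker assumption \eqref{eq:A}. A tilde marks the quantities of Section~\ref{sec:filter} for the projected network.

\begin{theorem}[FMP for SRNs]\label{th:FMP}
Let $Z=(X',X'',Y)$ be an SRN satisfying \eqref{eq:A}. The following holds for every regular trajectory $y$, and hence for almost every observed trajectory. Let $\tilde Z'=(\tilde X',\tilde Y)$ be the network
\[
\tilde Z'(t)=\tilde Z'(0)+\sum_{j=1}^J\tilde R_j\Big(\int_0^t\tilde a_j(\tilde Z'(s),s)\dd s\Big)\nu_j',
\qquad \tilde Z'(0)\overset{d}{=}Z'(0),
\]
with independent unit-rate Poisson processes $\tilde R_j$ and propensities \eqref{eq:atilde}. Then
\begin{equation}\label{eq:claim}
\tilde\rho_k(\cdot,t)=\rho_k'(\cdot,t),\qquad 0\le k\le n,\quad t_k\le t\le t_{k+1}.
\end{equation}
In particular, for every $t\in[0,T]$, the distribution of $\tilde Z'(t)$ given $\{\tilde Y(s)=y(s),\ s\le t\}$ equals that of $Z'(t)$ given $\{Y(s)=y(s),\ s\le t\}$.
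\end{theorem}

\begin{proof}
See Appendix~\ref{app:FMP}.
\end{proof}

The idea is to evaluate a transition probability $u$ of the stopped projected network along the full network. When reaction $j$ fires, $u$ changes by some $D_j\in[-1,1]$. Between reactions, it drifts at rate $-\sum_j\tilde a_jD_j$. Since $D_j$ does not depend on $X''$, the jumps and the drift cancel in expectation by \eqref{eq:key}. Table~\ref{tab:compare} lists what each proof requires.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Proof in \cite{FMP}} & \textbf{Present proof}\\ \hline
Filtering equations, full network & Required & Not used\\ \hline
Filtering equations, projected network & Required & Not used\\ \hline
Uniqueness for an infinite system & Required & Not used\\ \hline
Moment of the propensities & Second, uniform in time & First, integrated in time\\ \hline
\end{tabular}
\caption{Inputs of the two proofs of the FMP theorem.}
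\label{tab:compare}
\end{table}

\begin{remark}
The exceptional null set of trajectories does not depend on $t$, and the observed jump times are covered. If the propensities are bounded, every trajectory of positive likelihood is regular. With no observed species, \eqref{eq:claim} is the unconditional MP theorem \cite[Theorem~2.1]{FMP}.
\end{remark}

\begin{remark}
The projected network is not killed while it follows $y$, so the killing convention does not affect the result. To see this, start it at $t_k$ from $\tilde\rho_k(\cdot,t_k)$. By \eqref{eq:path}, the mass that reaches $t_{k+1}$ with no observable reaction and the mass that fires one are, respectively,
\[
\sum_{x'}\tilde\rho_k(x',t_{k+1})\qquad\text{and}\qquad
\int_{t_k}^{t_{k+1}}\sum_{j\notin\cU}\sum_{x'}\tilde a_j(x',y_k,s)\,\tilde\rho_k(x',s)\dd s .
\]
By \eqref{eq:key} and \eqref{eq:claim}, these equal the corresponding masses for the full network, which add up to the initial mass $m_k$.
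\end{remark}

\section{Example}
\label{sec:example}

This section is not needed for the proof. It shows that matching the forward equations does not by itself identify the distributions, and that \eqref{eq:A} cannot be replaced by almost sure finiteness of the number of reactions.

Take no observed species. Let $X''$ be constant in time and equal to $i\ge0$ with probability $2^{-i-1}$. Given $X''=i$, let $X'$ start uniformly on $\{i,i+1\}$ and switch between these values through a birth and a death reaction with
\[
a_1(x',x'')=4^{x''}1_{\{x'=x''\}},\qquad a_2(x',x'')=4^{x''}1_{\{x'=x''+1\}} .
\]
The network is stationary and fires finitely many reactions on bounded intervals, but \eqref{eq:A} fails. The marginal distribution $p$ of $X'$ and the projected propensities satisfy $p(0)=1/4$, $\tilde a_1(0)=1$, $\tilde a_2(0)=0$ and
\[
p(i)=3\cdot2^{-i-2},\qquad \tilde a_1(i)=4^i/3,\qquad \tilde a_2(i)=4^i/6,\qquad i\ge1 .
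\]
Since $p(i)\tilde a_1(i)=p(i+1)\tilde a_2(i+1)$ for all $i\ge0$, the marginal solves the projected forward equation. However, the projected jump chain moves up with probability $2/3$ at each $i\ge1$, so the expected number of visits to a state is uniformly bounded. The mean holding times are at most $2\cdot4^{-i}$. Hence the projected network explodes in finite mean time, and its distribution does not remain $p$.

\section{Conclusions}

The FMP theorem follows from Bayes' rule and one cancellation between the jumps and the drift of a bounded function. The argument covers unbounded propensities and needs no well-posedness theory for the projected filtering problem. We have not addressed the numerical error analysis of \cite{FMP}. A natural next step is to run the same computation with estimated propensities, for which the cancellation leaves a remainder proportional to the estimation error.

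\appendix

\section{Proof of Lemma~\ref{lem:bayes}}
\label{app:bayes}

\begin{proof}
(a) A path has observed part $y$ on $[0,t]$ exactly when it starts with $Y(0)=y_0$, fires a reaction from $\cO_i$ at $t_i$ for $1\le i\le k$, and otherwise fires only reactions from $\cU$. Cut its density \eqref{eq:path} at $t_1,\dots,t_k$. With the end states of each piece fixed, summing and integrating over its unobservable reactions gives $Q_0,\dots,Q_k$. Summing over the initial state with weight $\mu$, the intermediate states and the observable reactions gives \eqref{eq:between}--\eqref{eq:jump}. All terms are nonnegative, so Tonelli's theorem justifies these steps and gives measurability.

(b) Ending the same product at the $k$th observable reaction shows that $m_k$ is the density of $Y(0)$ together with the first $k$ observed jump times and values. A density is almost surely positive and finite at the sampled point. This proves the first condition in \eqref{eq:regular}. Next, by (a) and Tonelli's theorem,
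\[
\E_\mu\int_0^T\sum_x a_0(x,Y(s))\,\pi_Y(x,s)\dd s=\E_\mu\int_0^T a_0(Z(s))\dd s<\infty ,
\]
so the time integral on the left is almost surely finite. By \eqref{eq:mass}, $\rho_k\le m_k\pi_y$ on $[t_k,t_{k+1})$, which gives $F_k<\infty$.
\end{proof}

\section{Proof of Theorem~\ref{th:FMP}}
\label{app:FMP}

\begin{proof}
We prove \eqref{eq:claim} by induction on $k$. The initial distributions agree, so $\tilde\rho_0(\cdot,0)=\rho_0'(\cdot,0)$. Assume that $\tilde\rho_k(\cdot,t_k)=\rho_k'(\cdot,t_k)$, and omit the argument $y_k$ from the propensities.

\medskip\noindent
\emph{Up to the next observed jump.} Fix $t\in(t_k,t_{k+1}]$ and a state $\xi$ of $X'$. For $s\in[t_k,t]$, put
\[
u(x',s)=\tilde Q_k(x',s;\xi,t),\qquad
D_j(x',s)=1_{\{j\in\cU\}}\,u(x'+\nu_{x',j},s)-u(x',s).
\]
Since $u$ is a probability, $|D_j|\le1$. Suppose that $\tilde a_0(x',\cdot)$ is integrable on $[\alpha,\beta]\subseteq[t_k,t]$, and let $e(s)=\exp(-\int_\alpha^s\tilde a_0(x',r)\dd r)$. Conditioning on the first reaction in $(s,\beta]$, if there is one, gives
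\[
e(s)\,u(x',s)=e(\beta)\,u(x',\beta)+\int_s^\beta e(r)\sum_{j\in\cU}\tilde a_j(x',r)\,u(x'+\nu_{x',j},r)\dd r .
\]
Hence $u(x',\cdot)$ is absolutely continuous on every such interval, and almost everywhere on it
\begin{equation}\label{eq:drift}
\partial_s u(x',s)=-\sum_{j=1}^J\tilde a_j(x',s)\,D_j(x',s).
\end{equation}

Now start the \emph{full} network at time $t_k$, giving the state $(x,y_k)$ the weight $\rho_k(x,t_k)$. Let $\E_k$ denote integration with respect to the resulting finite measure on paths. Let $\tau$ be the first time at which an observable reaction fires or the network is killed. By \eqref{eq:between}, the event $\{s<\tau,\ X(s)=x\}$ has mass $\rho_k(x,s)$. Therefore, for every bounded Borel function $g$,
\begin{equation}\label{eq:balance}
\begin{aligned}
\E_k\int_{(t_k,t\wedge\tau]}g(X'(s^-),s)\dd N_j(s)
&=\int_{t_k}^t\sum_{x'}g(x',s)\,\phi_{j,k}(x',s)\dd s\\
&=\E_k\int_{t_k}^{t\wedge\tau}(g\,\tilde a_j)(X'(s),s)\dd s .
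\end{aligned}
\end{equation}
The first equality is \eqref{eq:comp} and the second is \eqref{eq:key}. Both apply because $F_k<\infty$, which makes $\phi_{j,k}$ finite for almost every $s$ and all three expressions absolutely convergent.

Take $g=1$ in \eqref{eq:balance}. It shows that, up to time $t\wedge\tau$, almost every path has finitely many reactions and so is not killed. It also shows that $\tilde a_0(X'(s),s)$ is integrable along the path, so \eqref{eq:drift} holds on each holding interval. When reaction $j$ fires at a time $s\le t\wedge\tau$, the quantity $1_{\{s<\tau\}}u(X'(s),s)$ jumps by $D_j(X'(s^-),s)$. Adding its jumps and its drift yields
\begin{multline*}
1_{\{t<\tau\}}\,u(X'(t),t)-u(X'(t_k),t_k)\\
=\sum_{j=1}^J\Big(\int_{(t_k,t\wedge\tau]}D_j(X'(s^-),s)\dd N_j(s)-\int_{t_k}^{t\wedge\tau}(D_j\,\tilde a_j)(X'(s),s)\dd s\Big).
\end{multline*}
Apply $\E_k$. The right-hand side vanishes by \eqref{eq:balance} with $g=D_j$. Since $u(x',t)=1_{\{x'=\xi\}}$, we are left with
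\[
\rho_k'(\xi,t)=\sum_{x'}\rho_k'(x',t_k)\,\tilde Q_k(x',t_k;\xi,t)=\tilde\rho_k(\xi,t),
\]
where the last equality uses the induction hypothesis and \eqref{eq:between}.

\medskip\noindent
\emph{At the observed jump.} Let $k<n$. For $j\in\cO_{k+1}$ we have $\phi_{j,k}(\cdot,t_{k+1})\le m_{k+1}<\infty$, so \eqref{eq:key} holds at $t_{k+1}$. We have just shown that $\tilde\rho_k(\cdot,t_{k+1})=\rho_k'(\cdot,t_{k+1})$. Using \eqref{eq:jump} for the projected network and then for the full one, we obtain
\[
\tilde\rho_{k+1}(x',t_{k+1})=\sum_{j\in\cO_{k+1}}\phi_{j,k}(x'-\nu_{x',j},t_{k+1})=\rho_{k+1}'(x',t_{k+1}).
\]

This completes the induction. By \eqref{eq:mass}, the two sides of \eqref{eq:claim} have positive and finite total mass. Normalizing as in \eqref{eq:filter} shows that $\tilde X'(t)$ and $X'(t)$ have the same conditional distribution. Under the conditioning, both observed components equal $y(t)$, so the same holds for $\tilde Z'(t)$ and $Z'(t)$.
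\end{proof}

\begin{thebibliography}{99}

\bibitem{AK}
D.~F. Anderson and T.~G. Kurtz.
\emph{Stochastic Analysis of Biochemical Systems}. Springer, 2015.

\bibitem{BHT}
C.~Bayer, J.~H\"app\"ol\"a and R.~Tempone.
Implied stopping rules for American basket options from Markovian projection.
\emph{Quantitative Finance}, 19:371--390, 2019.

\bibitem{MP}
C.~Ben Hammouda, N.~Ben Rached, R.~Tempone and S.~Wiechert.
Automated importance sampling via optimal control for stochastic reaction networks: a Markovian projection-based approach.
arXiv:2306.02660, 2023.

\bibitem{FMP}
C.~Ben Hammouda, M.~Chupin, S.~M\"unker and R.~Tempone.
Filtered Markovian projection: dimensionality reduction in filtering for stochastic reaction networks.
arXiv:2502.07918, 2025.

\bibitem{Bremaud}
P.~Br\'emaud.
\emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{CL}
R.~Carmona and D.~Lacker.
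Mimicking and conditional control with hard killing.
arXiv:2409.10650, 2024.

\bibitem{FFSP}
E.~D'Ambrosio, Z.~Fang, A.~Gupta and M.~Khammash.
Filtered finite state projection method for the analysis and estimation of stochastic biochemical reaction networks.
bioRxiv preprint, 2022.

\bibitem{FMS}
E.~A. Feinberg, M.~Mandava and A.~N. Shiryaev.
Sufficiency of Markov policies for continuous-time jump Markov decision processes.
arXiv:2003.01342, 2020.

\bibitem{Gyongy}
I.~Gy\"ongy.
Mimicking the one-dimensional marginal distributions of processes having an It\^o differential.
\emph{Probability Theory and Related Fields}, 71:501--516, 1986.

\bibitem{RY}
M.~Rathinam and M.~Yu.
State and parameter estimation from exact partial state observation in stochastic reaction networks.
\emph{Journal of Chemical Physics}, 154:034103, 2021.

\bibitem{Rudemo}
M.~Rudemo.
State estimation for partially observed Markov chains.
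\emph{Journal of Mathematical Analysis and Applications}, 44:581--611, 1973.

\end{thebibliography}

\end{document}
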